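\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\perr}{\mathfrak{E}}
\newcommand{\dens}[1]{\mathsf{#1}}
\newcommand{\sat}[2]{\lfloor #1\rfloor_{#2}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\ent}{\mathtt{h}}
\allowdisplaybreaks

\begin{document}
\title{Saturated Belief Propagation for LDPC Codes with Variable Degree at Least Three: A Short Proof of the Threshold Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study density evolution for belief propagation with saturated log-likelihood ratios. Take a low-density parity-check ensemble with bounded degrees and minimum variable degree at least three, and a binary memoryless symmetric channel on which belief propagation succeeds. Then the saturated decoder also succeeds, provided the saturation levels of the messages and of the channel are both large, and the channel level is small enough relative to the message level. This theorem is due to Kudekar, Richardson and Iyengar, who stated it for check-regular ensembles.

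We give a short, elementary proof. Its main step is a scalar recursion for the Bhattacharyya parameter with the atom at the positive saturation level left out.
\end{abstract}

\section{Introduction}
The messages of a belief propagation (BP) decoder for a low-density parity-check (LDPC) code are log-likelihood ratios (LLRs), and the standard asymptotic theory lets them grow without bound \cite{RiU01,RiU08}. An implementation has to confine them to an interval $[-K,K]$. The result is the \emph{saturated} BP decoder (SatBP), and one would like to know whether a finite $K$ suffices wherever BP succeeds.

The influence of saturation on error floors is studied in \cite{BuS11,ZhS12}. In \cite{KoU08}, decoders with bounded messages are analyzed through sets of good messages that the node rules preserve. The threshold question was answered by Kudekar, Richardson and Iyengar \cite{KRI14}, with full proofs in \cite[Theorem~21]{KRI14b}. For check-regular ensembles with minimum variable degree at least three and a suitably saturated channel, they show that SatBP succeeds on any channel below the BP threshold once $K$ is large. They also show that variable nodes of degree two destroy stability, except on the erasure channel.

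Theirs is the only proof we know of. It first compares BP with a randomized, symmetrized decoder in the Wasserstein metric, and then compares that decoder with SatBP. A near-stability estimate next brings the Bhattacharyya parameter down to order $e^{-K/2}$. Finally, the mass at $-K$ and the part of the density inside $(-K,K)$ are followed separately through both kinds of node, which leads to a $2\times2$ system of inequalities.

We keep the plan of a finite-time comparison followed by a stability argument, and shorten both parts. The comparison needs only the continuity of the node rules and one moment bound (Section~\ref{sec:conv}). For stability we follow the single number $\E[e^{-X/2}\ind{X<K}]$, where $X$ is a message. One pointwise inequality at each kind of node shows that, once small, this number at least halves in every round (Section~\ref{sec:stab}). This is modeled on the recursion that Bhattad, Rathi and Urbanke \cite{BRU07} use for the ordinary Bhattacharyya parameter under unsaturated min-sum decoding. No auxiliary decoder, metric on densities or near-stability stage is needed, and no result of \cite{KRI14,KRI14b,BRU07} is assumed. The proof covers the whole range of channel saturation allowed in \cite{KRI14}, and it permits irregular check degrees.

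\section{BP Decoding and Density Evolution}
Our notation follows \cite{RiU08}. An ensemble is given by its edge-perspective degree distributions $\lambda(x)=\sum_i\lambda_ix^{i-1}$ and $\rho(x)=\sum_i\rho_ix^{i-1}$. Throughout, all degrees are bounded and at least two. We write $d_l$ for the minimum variable degree and $r+1$ for the maximum check degree.

A binary memoryless symmetric (BMS) channel is described by its $L$-density $\dens c$, the law of its LLR given the input $+1$. Here a density means any probability law on $(-\infty,+\infty]$. The density $\dens c$ is \emph{symmetric}, that is, $\dens c(-dx)=e^{-x}\dens c(dx)$. For any density $\dens a$ and $X\sim\dens a$, the Bhattacharyya parameter and the error probability are
\[
\B(\dens a)=\E\,e^{-X/2},\qquad \perr(\dens a)=\E\,\chi(X),
\]
where $\chi(x)=\ind{x<0}+\frac12\ind{x=0}$. If $\dens a$ is symmetric, then $\E\,e^{-X}=\prob\{X<\infty\}\le1$, and by Cauchy--Schwarz
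\begin{equation}\label{eq:BE}
\B(\dens a)=2\,\E[e^{-X/2}\chi(X)]\le2\sqrt{\perr(\dens a)}.
\end{equation}

Under BP a variable node adds its inputs to the channel LLR, and a check node sends
\[
\phi(x_1,\dots,x_k)=2\tanh^{-1}\prod_{i=1}^k\tanh(x_i/2).
\]
In terms of the likelihood ratios $u=e^{-x}\in[0,\infty)$, a variable node multiplies, and a check node repeatedly applies
\[
(u,v)\mapsto\frac{u+v}{1+uv}.
\]
Both operations are continuous on $[0,\infty)^2$. The second is at most $u+v$, so for inputs of any signs
\begin{equation}\label{eq:check}
e^{-\phi(x_1,\dots,x_k)}\le e^{-x_1}+\dots+e^{-x_k}.
\end{equation}

\begin{definition}[Density Evolution]
Let $\rho(\dens a)$ be the law of $\phi(X_1,\dots,X_k)$, where $X_i\sim\dens a$ and $k$ has probability $\rho_{k+1}$. Let $\dens c\circledast\lambda(\dens b)$ be the law of $C+Y_1+\dots+Y_d$, where $C\sim\dens c$, $Y_i\sim\dens b$ and $d$ has probability $\lambda_{d+1}$. All these choices are independent. Density evolution (DE) for BP is
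\[
\dens x_0=\Delta_0,\qquad \dens x_{\ell+1}=\dens c\circledast\lambda(\rho(\dens x_\ell)),
\]
where $\Delta_z$ is the unit mass at $z$. BP is \emph{successful} on $\dens c$ if $\perr(\dens x_\ell)\to0$.
\end{definition}

The densities $\dens x_\ell$ are symmetric \cite[Chapter~4]{RiU08}. By \eqref{eq:BE}, success therefore implies $\B(\dens x_\ell)\to0$.

\section{Saturated Belief Propagation Decoding}
The decoder and the two forms of saturation below are those of \cite{KRI14}. For $K>0$ let $\sat{x}{K}$ be the point of $[-K,K]$ nearest to $x$. Let $\sat{\dens a}{K}$ be the law of $\sat{X}{K}$ for $X\sim\dens a$.

\begin{definition}[Saturated Channel]
The \emph{plain} saturation of $\dens c$ at level $L>0$ is $\sat{\dens c}{L}$. The \emph{symmetric} saturation is obtained from it by redistributing the total mass at $+L$ and $-L$ in the ratio $1:e^{-L}$. We write $\dens c_L$ for either one.
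\end{definition}

For $C\sim\dens c$, symmetry gives $\prob\{C\le-L\}\le e^{-L}\prob\{C\ge L\}$. So the plain version arises from the symmetric one by moving a mass of at most $e^{-L}$ from $-L$ to $+L$, which can only lower the mean of $e^{-x}$. Hence in both cases $\dens c_L$ converges weakly to $\dens c$ on $(-\infty,+\infty]$ as $L\to\infty$, and $C_L\sim\dens c_L$ satisfies
\begin{equation}\label{eq:channel}
\B(\dens c_L)^2\le\E\,e^{-C_L}\le1.
\end{equation}

\begin{definition}[SatBP Decoder]
SatBP applies the BP rules to the saturated channel and saturates every message at level $K$. Its DE is
\[
\dens a_0=\Delta_0,\qquad
\dens a_{\ell+1}=S(\dens a_\ell):=\sat{\dens c_L\circledast\lambda(\rho(\dens a_\ell))}{K}.
\]
SatBP is \emph{successful} if $\perr(\dens a_\ell)\to0$.
\end{definition}

Saturation at check nodes has no effect, since $|\phi|\le\min_i|x_i|$. Let $K'$ be the least value of $\phi(K,\dots,K)$ over the check degrees of the ensemble. By \eqref{eq:check},
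\begin{equation}\label{eq:Kprime}
K'\ge K-\ln r.
\end{equation}
For stability we shall require that correct saturated messages override the channel:
\begin{equation}\label{eq:support}
0<L\le(d_l-1)K'-K.
\end{equation}
This forces $K'>0$. For $d_l=3$ it is the condition $L\le2K'-K$ of \cite{KRI14}, and for $d_l>3$ it is weaker.

\section{Convergence of Saturated DE}\label{sec:conv}
We first show that high saturation levels have little effect on a fixed number of rounds.

\begin{lemma}[SatBP versus BP]\label{lem:conv}
For each fixed $\ell$ we have $\B(\dens a_\ell)\to\B(\dens x_\ell)$ as $\min(K,L)\to\infty$.
\end{lemma}
\begin{IEEEproof}
Let $U_\ell=e^{-X_\ell}$ with $X_\ell\sim\dens a_\ell$. We show by induction that $U_\ell$ converges in law on $[0,\infty)$ to its BP counterpart, and that $\E\,U_\ell$ is bounded independently of $K$ and $L$. Both claims hold for $U_0=1$.

Given the degrees, the next likelihood ratio before saturation is a continuous function of $e^{-C_L}$ and finitely many copies of $U_\ell$, all independent. It therefore converges in law to the BP likelihood ratio. Saturation moves each point of $[0,e^K]$ by at most $e^{-K}$, so it does not alter the limit. It also never raises a likelihood ratio by more than $1$, so \eqref{eq:check} and \eqref{eq:channel} give
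\[
\E\,U_{\ell+1}\le1+\lambda(r\,\E\,U_\ell).
\]
This completes the induction. Thus $\sqrt{U_\ell}$ converges in law and has bounded second moment, so its mean $\B(\dens a_\ell)$ converges to $\B(\dens x_\ell)$.
\end{IEEEproof}

\section{Stability Analysis}\label{sec:stab}
Under saturation the perfect decoding state is $\Delta_K$, and $\B$ never falls below $e^{-K/2}$. We therefore discard the contribution of that state.

\begin{definition}[Truncated Bhattacharyya Parameter]
For $X\sim\dens a$ and $t\in\mathbb R$, let
\[
\B_t(\dens a)=\E\big[e^{-X/2}\ind{X<t}\big].
\]
\end{definition}

For $K>0$ it is immediate that
\begin{equation}\label{eq:basic}
\begin{gathered}
\perr(\dens a)\le\B_K(\dens a)\le\B(\dens a),\\
\prob\{X<K\}\le e^{K/2}\B_K(\dens a).
\end{gathered}
\end{equation}
Both node estimates rest on one fact: an output falls short of its saturated value only if some input does. The message densities in this section need not be symmetric.

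\subsection{Variable Node Analysis}
\begin{lemma}\label{lem:var}
Assume \eqref{eq:support}. For every density $\dens b$ with $\B(\dens b)<\infty$,
\[
\B_K\big(\sat{\dens c_L\circledast\lambda(\dens b)}{K}\big)\le\B_{K'}(\dens b)\,\lambda'(\B(\dens b)).
\]
\end{lemma}
\begin{IEEEproof}
Let $Z=C_L+Y_1+\dots+Y_d$, where $d\ge d_l-1$, and let $X=\sat{Z}{K}$. Suppose that $X<K$. Then $Z\le X$. Moreover some $Y_i<K'$, for otherwise $Z\ge-L+(d_l-1)K'\ge K$. Hence
\[
e^{-X/2}\ind{X<K}\le e^{-Z/2}\sum_{i=1}^d\ind{Y_i<K'}.
\]
By independence the right side has mean $d\,\B(\dens c_L)\B_{K'}(\dens b)\B(\dens b)^{d-1}$. Use \eqref{eq:channel} and average over $d$.
\end{IEEEproof}

\subsection{Check Node Analysis}
\begin{lemma}\label{lem:chk}
For every density $\dens a$ on $[-K,K]$,
\[
\B_{K'}(\rho(\dens a))\le r^{3/2}\,\B_K(\dens a).
\]
\end{lemma}
\begin{IEEEproof}
Let $Y=\phi(X_1,\dots,X_k)$, where $k\le r$, and let $X_j$ be the smallest input. By \eqref{eq:check}, $e^{-Y}\le re^{-X_j}$. If $Y<K'$, the inputs are not all equal to $K$, so $X_j<K$. Hence
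\[
e^{-Y/2}\ind{Y<K'}\le\sqrt r\,\sum_{i=1}^ke^{-X_i/2}\ind{X_i<K}.
\]
Take expectations.
\end{IEEEproof}

\subsection{Stability with Minimum Variable Degree at Least Three}
Put $\xi=1/(4r^3\lambda'(1))$. This constant depends only on the ensemble.

\begin{lemma}[Stability]\label{lem:stab}
Assume $d_l\ge3$, \eqref{eq:support} and $e^{-K/2}\le\xi$. If $\dens a$ is a density on $[-K,K]$ with $\B_K(\dens a)\le\xi$, then
\[
\B_K(S(\dens a))\le\tfrac12\B_K(\dens a).
\]
\end{lemma}
\begin{IEEEproof}
Let $\dens b=\rho(\dens a)$. By Lemma~\ref{lem:chk} and \eqref{eq:Kprime},
\[
\B(\dens b)\le\B_{K'}(\dens b)+e^{-K'/2}\le2r^{3/2}\xi\le1.
\]
Since $d_l\ge3$, we have $\lambda'(x)\le\lambda'(1)x$ on $[0,1]$. Lemmas~\ref{lem:var} and~\ref{lem:chk} now bound $\B_K(S(\dens a))$ by $r^{3/2}\B_K(\dens a)\cdot\lambda'(1)\cdot2r^{3/2}\xi$, which equals $\frac12\B_K(\dens a)$.
\end{IEEEproof}

\begin{theorem}[cf.\ \cite{KRI14,KRI14b}]\label{thm:main}
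Consider an ensemble with bounded degrees and $d_l\ge3$, and a BMS channel $\dens c$ on which BP is successful. There exist $\ell_0$ and $K_0$ with the following property. For all $K,L\ge K_0$ satisfying \eqref{eq:support}, for either form of channel saturation, and for all $\ell\ge\ell_0$,
\[
\perr(\dens a_\ell)\le2^{\ell_0-\ell},\qquad
\dens a_\ell\big([-K,K)\big)\le e^{K/2}\,2^{\ell_0-\ell}.
\]
In particular, SatBP with $L=2K'-K$ is successful for all sufficiently large $K$.
\end{theorem}
\begin{IEEEproof}
Choose $\ell_0$ with $\B(\dens x_{\ell_0})\le\xi/2$. By Lemma~\ref{lem:conv} there is $K_0\ge2\ln(1/\xi)$ such that $\B_K(\dens a_{\ell_0})\le\B(\dens a_{\ell_0})\le\xi$ whenever $K,L\ge K_0$. Repeated use of Lemma~\ref{lem:stab} gives $\B_K(\dens a_\ell)\le\xi\,2^{\ell_0-\ell}$, and both bounds follow from \eqref{eq:basic}. For the last claim, note that $2K'-K\ge K-2\ln r$ by \eqref{eq:Kprime}.
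\end{IEEEproof}

\section{Discussion}
Let $\{\dens c_\ent\}$ be a BMS family ordered by degradation, and let $\ent^{\mathrm{BP}}$ be its BP threshold for an ensemble as in Theorem~\ref{thm:main}. BP is successful at every $\ent<\ent^{\mathrm{BP}}$. So SatBP, with suitable finite $K$ and $L$, is successful arbitrarily close to $\ent^{\mathrm{BP}}$. A channel with bounded LLRs needs no saturation of its own, because then $\dens c_L=\dens c$ for large $L$. The bit error rate also tends to zero: by \eqref{eq:support}, a node of degree $i$ decides correctly whenever the at most $ir$ messages feeding its checks all equal $K$.

Lemmas~\ref{lem:var}--\ref{lem:stab} use no property of the check rule other than \eqref{eq:check}. They therefore cover every rule admitted in the stability analysis of \cite{KRI14}, including min-sum. Such a rule multiplies the signs and outputs a magnitude $m$ with $m\le\min_i|x_i|$ and $e^{-m}\le\sum_ie^{-|x_i|}$. For a nonnegative output the second condition gives \eqref{eq:check}. For a negative output some $x_j$ is negative, and the first condition gives $e^m\le e^{-x_j}$.

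Separating out the saturated mass is an idea of \cite{KRI14}. In fact $\B_K$ is the sum of the two quantities followed there, namely $e^{K/2}$ times the mass at $-K$ and the contribution of $(-K,K)$ to $\B$. What is new is that this sum obeys a recursion of its own, so the flow between its two parts never has to be estimated. The recursion contracts on a region whose size $\xi$ does not depend on $K$. This is why continuity suffices to reach that region.

The proof of Theorem~\ref{thm:main} gives no value for $K_0$, whereas the estimates of \cite{KRI14,KRI14b} give one that is linear in $\ell_0$. The Appendix, which the theorem does not need, recovers this refinement with
\begin{equation}\label{eq:K0}
K_0=\ell_0\ln D+2\ln(10/\xi).
\end{equation}
Here $D=(d_{\max}-1)r$, and $d_{\max}$ is the maximum variable degree. We leave open the question, raised in \cite{KRI14}, of how fast $K$ must grow as the gap to capacity shrinks.

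\appendix[An Explicit Saturation Level]
Using the next lemma in place of Lemma~\ref{lem:conv} in the proof of Theorem~\ref{thm:main} gives \eqref{eq:K0}.

\begin{lemma}
Let $d_l\ge3$ and $\ell\ge1$. If $\epsilon:=D^\ell e^{-\min(K,L)}\le1/4$, then $\B(\dens a_\ell)\le\B(\dens x_\ell)+5\sqrt\epsilon$.
\end{lemma}
\begin{IEEEproof}
Let $\mu$ be the law of the channel LLR $y$ under a uniform input. With respect to $\mu$ the channel has transition densities $p_\pm=1\pm\tanh(y/2)$. Put $g_\pm=\max(p_\pm,e^{-L}p_\mp)$, so that $\ln(g_+/g_-)=\sat{y}{L}$. Put $q_\pm=p_\pm$ for plain saturation and $q_\pm=2g_\pm/(g_++g_-)$ for symmetric saturation. In both cases $q$ is a BMS channel, $q_\pm\le g_\pm$, and $\sat{y}{L}$ has law $\dens c_L$ under $q_+\,d\mu$.

Fix a computation tree for round $\ell$. It has at most $1+D+\dots+D^{\ell-1}\le D^\ell$ variable nodes. Represent a message as $\ln(f_+/f_-)$, where $f_\pm$ are functions of the channel outputs in its subtree. The variable rule, the check rule and saturation then produce, respectively, the pairs
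\[
f_\pm h_\pm,\qquad \tfrac12(f_+h_\pm+f_-h_\mp),\qquad\max(f_\pm,e^{-K}f_\mp).
\]
Let $P_\pm$ and $Q_\pm$ be the root pairs obtained from $p$ and from $q$ without saturation. They are the densities of all the outputs given the root bit, when a uniformly random codeword of the tree code is sent over the respective channel. Let $F_\pm$ be the root pair obtained from $g$ with saturation. The SatBP message is $\ln(F_+/F_-)$.

All three rules are monotone, and saturation only increases a pair. Hence $F_\pm\ge P_\pm$ and $F_\pm\ge Q_\pm$. Call $\max(\int f_+,\int f_-)$ the mass of a pair, where integrals are taken against products of $\mu$. A node's output has mass at most the product of the masses of its inputs. Each variable node performs two saturations, and each of them multiplies the mass by at most $1+e^{-\min(K,L)}$. Thus $\int F_\pm\le M:=e^{2\epsilon}$.

By the symmetry of channel and decoder, conditioning on the root bit being $+1$ gives the same message law as sending the all-$(+1)$ codeword. On this tree the Bhattacharyya parameter of BP is therefore $\int\sqrt{P_+P_-}$, and that of SatBP is
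\[
\int Q_+\sqrt{F_-/F_+}\le\int\sqrt{F_+F_-}.
\]
Write $F_+F_-=P_+P_-+P_+(F_--P_-)+F_-(F_+-P_+)$. Subadditivity of the square root and Cauchy--Schwarz give
\[
\int\sqrt{F_+F_-}\le\int\sqrt{P_+P_-}+2\sqrt{M(M-1)}.
\]
Since $M-1\le2\epsilon M$ and $M\le\sqrt e$, the last term is at most $2\sqrt{2e\epsilon}\le5\sqrt\epsilon$. Average over the tree.
\end{IEEEproof}

\begin{thebibliography}{9}
\bibitem{RiU01} T.~Richardson and R.~Urbanke, ``The capacity of low-density parity-check codes under message-passing decoding,'' \emph{IEEE Trans. Inform. Theory}, vol.~47, no.~2, pp.~599--618, 2001.
\bibitem{RiU08} T.~Richardson and R.~Urbanke, \emph{Modern Coding Theory}. Cambridge University Press, 2008.
\bibitem{BuS11} B.~Butler and P.~Siegel, ``Error floor approximation for LDPC codes in the AWGN channel,'' in \emph{Proc. 49th Allerton Conference}, 2011, pp.~204--211.
\bibitem{ZhS12} X.~Zhang and P.~Siegel, ``Will the real error floor please stand up?'' in \emph{Proc. SPCOM}, 2012, pp.~1--5.
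\bibitem{KoU08} S.~B. Korada and R.~Urbanke, ``Exchange of limits: Why iterative decoding works,'' arXiv:0802.1327, 2008.
\bibitem{KRI14} S.~Kudekar, T.~Richardson, and A.~Iyengar, ``The effect of saturation on belief propagation decoding of LDPC codes,'' arXiv:1403.3678, 2014.
\bibitem{KRI14b} S.~Kudekar, T.~Richardson, and A.~Iyengar, ``Analysis of saturated belief propagation decoding of low-density parity-check codes,'' arXiv:1412.8090, 2014.
\bibitem{BRU07} K.~Bhattad, V.~Rathi, and R.~Urbanke, ``Degree optimization and stability condition for the min-sum decoder,'' in \emph{Proc. IEEE Inform. Theory Workshop}, 2007, pp.~190--195, arXiv:0705.1345.
\end{thebibliography}

\end{document}
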